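# Switching Overhead of Deficit Round Robin and of Optimal Fluid Schedules Near the Capacity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mukherjee, Kuri and Singh choose the quanta of a Deficit Round Robin (DRR) scheduler by a convex program that minimizes switching under delay constraints. The program has no solution below a capacity threshold. We ask how fast switching must grow as the relative spare capacity $\epsilon$ tends to zero, and whether DRR achieves the slowest growth. We consider $n$ fluid flows whose guarantees must hold whatever the other flows send, and our results hold for almost all bursts and deadlines. When each flow sends at most one burst per deadline interval, the convex program switches at rate $\Theta(1/\epsilon)$, while the best quanta switch at rate $\epsilon^{-(1-1/n)+o(1)}$. For two or three flows, no schedule has a smaller exponent. For four or more flows, we construct schedules with a smaller exponent than DRR or any hierarchy of round robins. For four flows the optimal exponent is exactly $2/3$, against $3/4$ for DRR. For every $n\ge3$ it is at least $2/3$, with equality when all flows but one are sufficiently light. Leaky-bucket rates of at most one burst per deadline add a term of order $\rho/\epsilon$ to these bounds, where $\rho$ is the largest rate.

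## I. Introduction and Related Work

Deficit Round Robin (DRR) [1] visits its queues cyclically and lets flow $i$ send about one quantum $q_i$ per visit. Small quanta give short delays, but they make the server switch often. Mukherjee, Kuri and Singh [2] study this trade-off for flows with bursts $b_i$, rates $r_i$ and deadlines $d_i$. They replace the delay bound of [3] by a larger one whose feasible set is convex, and they maximize the round length over that set. For negligible packet sizes, their necessary condition on the capacity is $c\ge c_0=\sum_i b_i/d_i$.

This paper examines what happens just above that threshold, at capacity $c=(1+\epsilon)c_0$. We treat traffic as a fluid. As in [2], the guarantee given to a flow may not rely on the behavior of the other flows.

Delay bounds for DRR are derived in [3], [4], and a heuristic for choosing quanta appears in [5]. Wandeler and Thiele [6] compute feasible slot and cycle lengths for TDMA. In slotted time, requirements on every sliding window are studied as generalized pinwheel scheduling [7]. Eisenbrand and Rothvoß [8] use simultaneous Diophantine approximation to prove hardness results in real-time scheduling. To our knowledge, the following questions have not been addressed:

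- **Growth:** How fast does the switching rate of the best DRR configuration grow as $\epsilon\to0$?
- **Optimality:** Can another service order give the same guarantees with fewer switches, by more than a constant factor?

Assume $r_i\le b_i/d_i$ and let $\rho=\max_i r_i$. For almost all bursts and deadlines, we bound the least switching rate above and below by expressions of the form $\Theta(\rho/\epsilon)+\epsilon^{-\gamma+o(1)}$. Table I gives the exponents $\gamma$.

**Table I: Switching exponents**

| Schedules | $n=2$ | $n=3$ | $n=4$ | $n\ge5$ |
|---|---|---|---|---|
| DRR configured as in [2] | $1$ | $1$ | $1$ | $1$ |
| Best DRR, flat or hierarchical | $1/2$ | $2/3$ | $3/4$ | $1-1/n$ |
| Best of all schedules | $1/2$ | $2/3$ | $2/3$ | between $2/3$ and $1-1/\lceil 3n/4\rceil$ |

For fixed $\rho>0$ the first term dominates, so the solution of [2] is within a constant factor of the best schedule as $\epsilon\to0$. The second term matters when the rates are small. It is the only term for sporadic flows that send at most one burst per deadline interval. In that case DRR has the optimal exponent if and only if $n\le3$.

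The reason is that a round must nearly divide all $n$ deadlines. Our schedules use several clocks, each of which nearly divides only some of the deadlines. Their basic three-clock pattern is familiar from exact covering systems with moduli $6,10,15$, and from periodic schedules that are not trees [9], [10]. We adapt it to incommensurable deadlines and unequal loads. The lower bound $2/3$ has an analogue in causal inference, where three parties with independent pairwise sources cannot select one of themselves uniformly at random [11]. An arbitrary schedule offers no such independence, and our proof does not use it.

Section II describes the model, and Section III defines the exponents. Section IV proves the lower bounds. Section V gives the constructions and the main result, Theorem 5. Section VI concludes.

## II. System Model

### A. System Setup

A server of rate $c$ is shared by $n\ge2$ flows. Flow $i$ has arrival curve $b_i+r_it$ and deadline $d_i$, with $b_i,d_i>0$ and $0\le r_i\le b_i/d_i$. Traffic is infinitely divisible, which corresponds to residual deficit $L=0$ in [2]. We choose the unit of data so that $c_0=1$. Then $c=1+\epsilon$, and the *loads* $w_i=b_i/d_i$ sum to one. We assume $0<\epsilon\le1$, and write $w(G)=\sum_{i\in G}w_i$ for a set $G$ of flows.

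### B. Scheduling

A *schedule* records the service order when all queues stay backlogged. It consists of functions $x_i:[0,\infty)\to\{0,1\}$ with $\sum_i x_i=1$ and finitely many switches in each bounded interval. Put $X_i(t)=\int_0^t x_i$. The *switching rate* is

$$N=\limsup_{T\to\infty}\frac{\text{number of switches in }[0,T]}{T}.$$

DRR with quanta $q_1,\dots,q_n$ has period $\theta=\sum_j q_j/c$. It gives flow $i$ one interval of length $q_i/c$ per period, so $N=n/\theta$.

A schedule is *round-based* if the flows are divided into at least two nonempty classes and each class owns one fixed interval in every period of some length $\theta$. A class may divide its intervals among its flows in any way. This covers DRR and hierarchical round robin of any depth.

### C. Delay Requirements

A schedule is *feasible* if

$$c\,\big(X_i(t+d_i+s)-X_i(t)\big)\ge b_i+r_is\qquad\text{for all } i \text{ and all } t,s\ge0. \tag{1}$$

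Suppose a scheduler certifies the deadlines through strict service curves that hold for arbitrary cross traffic. Then it satisfies (1) when all queues are backlogged. Conversely, a feasible schedule used as a time-division table offers such curves. For DRR, (1) is the delay constraint given by the exact service curve of [3, Theorem 1] with $L=0$. Schedulers that certify deadlines in other ways, such as earliest deadline first, are outside this model.

With $r_i=0$, condition (1) asks for $b_i$ units of service in every window of length $d_i$. This is also exactly the requirement for a sporadic flow whose bursts of size $b_i$ are at least $d_i$ apart. The case $\rho=0$ therefore includes traffic that uses a fraction $1/(1+\epsilon)$ of the link.

## III. Switching Exponents and the Optimization Problem

We minimize $N$ over the feasible schedules in a given class, with $n$, $b$ and $d$ fixed. Constants may depend on these data and on auxiliary exponents such as $\delta$. They never depend on $\epsilon$ or on the rates.

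A class has *exponent at most* $\gamma$ if, for every $\delta>0$, all small $\epsilon$ and all admissible rates, it contains a feasible schedule with

$$N=O\big(\rho/\epsilon+\epsilon^{-\gamma-\delta}\big).$$

It has *exponent at least* $\gamma$ if, under the same quantifiers, all its feasible schedules have

$$N=\Omega\big(\rho/\epsilon+\epsilon^{-\gamma+\delta}\big).$$

It has *exponent* $\gamma$ if both hold.

We first evaluate the convex program. With $\mu_i=q_i/\sum_jq_j$ and $L=0$, the modified bound of [2, Lemma 1] reads

$$\hat D_i=\frac{b_i}{c\mu_i}+(1-\mu_i)\theta+\theta\Big(1-\frac{c\mu_i}{r_i}\Big)^+,$$

where the last term is zero if $r_i=0$.

**Lemma 1.** *The least value of $n/\theta$ subject to $\hat D_i\le d_i$ for all $i$ is $\Theta(1/\epsilon)$.*

*Proof.* For $\mu_i=w_i$ the last term vanishes, and $\theta=\frac\epsilon2\min_i d_i$ meets the constraints. Conversely, the constraints give $c\mu_j\ge w_j$ for all $j$. Hence $c\mu_1\le w_1+\epsilon$ and $1-\mu_1\ge(1-w_1)/2$. The constraint for flow 1 now gives $(1-w_1)\theta/2\le\epsilon d_1/w_1$. ∎

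The remaining results depend on arithmetic properties of the deadlines. For instance, if $\rho=0$ and all deadlines are multiples of $\theta$, then DRR with period $\theta$ and $\mu_i=w_i$ is feasible for every $\epsilon$. We exclude such coincidences. Let $\|z\|_{\mathbb Z}$ be the distance from $z$ to the nearest integer, and put $\xi_0=1/(2\max_i d_i)$. An instance is *typical* if the following two conditions hold.

- **(T1)** The loads are linearly independent over $\mathbb Q$.
- **(T2)** For every set $S$ of $k\ge2$ flows and every $\eta>0$, there is $\kappa>0$ such that

$$\max_{i\in S}\|\xi d_i\|_{\mathbb Z}\ge\kappa\,\xi^{-(1+\eta)/(k-1)}\qquad\text{for all }\xi\ge\xi_0 .$$

**Lemma 2.** *Lebesgue-almost every $(b,d)$ is typical.*

*Proof.* See Appendix A. ∎

## IV. Properties of Feasible Schedules

### A. Necessary Conditions

Tiling $[0,T]$ with windows of length $d_i$, and then using $\sum_iX_i(T)=T$, we obtain from (1)

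$$\frac{w_i}{c}\le\liminf_{T\to\infty}\frac{X_i(T)}{T}\le\limsup_{T\to\infty}\frac{X_i(T)}{T}\le\frac{w_i+\epsilon}{c}. \tag{2}$$

**Lemma 3.** *Every feasible schedule has $N=\Omega(\rho/\epsilon)$.*

*Proof.* Assume $N<\infty$ and fix $i$. Let $g(u)$ be the time from $u$ until flow $i$ is next served. Taking $t=u-d_i$ and $s=g(u)$ in (1) gives

$$c\,\big(X_i(u)-X_i(u-d_i)\big)\ge b_i+r_ig(u).$$

Integrating and using (2), we get $r_i\int_{d_i}^Tg\le(\epsilon d_i+o(1))T$.

The gaps in the service of flow $i$ have total length at least $((1-w_i)/c-o(1))T$, and there are at most $(N+o(1))T$ of them. A gap of length $y$ contributes at least $y^2/2$ to the integral. By the Cauchy–Schwarz inequality,

$$N\ge \frac{r_i(1-w_i)^2}{2c^2d_i\,\epsilon}. \qquad ∎$$

To prove an exponent of at least $1-1/k$, where $2\le k\le n$, it now suffices to refute the following hypothesis.

**Hypothesis $H_k$.** For some $\delta\in(0,1/2)$ and some sequence $\epsilon\to0$, there are feasible schedules with $N\le N_0:=\epsilon^{-(1-1/k)+\delta}$.

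Under $H_k$, restrict each schedule to $[0,T)$ and extend it periodically. We take $T\ge1/\epsilon$ so large that one period has at most $2N_0T$ switches and $|X_i(T)/T-w_i|\le2\epsilon$ for all $i$. Every sufficiently large $T$ has these properties.

Norms and inner products are averages over one period. We write $f\approx g$ if $\|f-g\|_2\to0$ along the sequence. For uniformly bounded functions, this is equivalent to $\|f-g\|_1\to0$. Define

$$J=\lceil\epsilon^{-1/k}\rceil,\qquad (E_if)(t)=\frac1{2J+1}\sum_{a=-J}^{J}f(t+ad_i).$$

The operators $E_i$ are commuting, self-adjoint contractions. They preserve constants and nonnegativity.

**Lemma 4.** *Assume (T2) and $H_k$. For every flow $i$ and every set $S$ of $k$ flows,*

$$E_ix_i\approx x_i, \tag{3}$$

$$\Big(\prod_{j\in S}E_j\Big)x_i\approx w_i. \tag{4}$$

*Proof.* See Appendix B. ∎

Thus the service of a flow almost repeats with its own deadline, while averaging over any $k$ deadlines makes it almost constant.

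### B. Lower Bound: Round-Based Schedules

**Theorem 1.** *For a typical instance, round-based schedules have exponent at least $1-1/n$.*

*Proof.* See Appendix C. ∎

The proof uses (3) to show that a bounded multiple of the round frequency resonates with all $n$ deadlines, which (T2) forbids.

### C. Lower Bound: Two-Flow Case

**Theorem 2.** *For a typical instance with $n=2$, the class of all schedules has exponent at least $1/2$.*

*Proof.* Under $H_2$, Lemma 4 gives

$$0=\langle x_1,x_2\rangle=\langle E_1E_2x_1,x_2\rangle+o(1)=w_1w_2+o(1),$$

which is impossible. ∎

### D. Lower Bound: $n$-Flow Case

**Theorem 3.** *For a typical instance with $n\ge3$, the class of all schedules has exponent at least $2/3$.*

*Proof.* Assume $H_3$. For $j\ne1$, put $u_j=E_1x_j$ and $u'_j=E_jx_1$. Both take values in $[0,1]$. Applying $E_1$ to $\sum_lx_l=1$ and using (3) gives

$$x_1+\sum_{j\ne1}u_j\approx1. \tag{5}$$

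Next apply $E_1E_j$ to the same identity. By (3), $E_1E_jx_j\approx u_j$ and $E_1E_jx_1\approx u'_j$. For $l\notin\{1,j\}$, (3) and (4) give $E_1E_jx_l\approx E_1E_jE_lx_l\approx w_l$. Hence

$$u_j+u'_j\approx w_1+w_j. \tag{6}$$

Since the operators commute and are self-adjoint,

$$\langle u_j,u'_j\rangle=\langle E_jx_j,E_1x_1\rangle=\langle x_j,x_1\rangle+o(1)=o(1). \tag{7}$$

At every instant we have

$$|u_j\,(w_1+w_j-u_j)|\le u_ju'_j+|w_1+w_j-u_j-u'_j|.$$

By (6) and (7), the mean of the left side tends to zero.

The density of the set $\{x_1=0\}$ tends to $1-w_1>0$. This set therefore contains an instant at which these $n-1$ left sides and the error in (5) are all $o(1)$. At that instant, each $u_j$ is within $o(1)$ of either $0$ or $w_1+w_j$, and $\sum_{j\ne1}u_j=1+o(1)$. Passing to a subsequence, we find a set $F\subseteq\{2,\dots,n\}$ with

$$\sum_{j\in F}(w_1+w_j)=1=w_1+\dots+w_n .$$

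By (T1) we may compare coefficients. Those of $w_2,\dots,w_n$ give $|F|=n-1$, and that of $w_1$ gives $|F|=1$. This contradicts $n\ge3$. ∎

## V. Construction of Schedules

Throughout this section the instance is typical. We fix $\delta>0$ and an integer $m$ with $2\le m\le n$. The constructions use a small tolerance $\sigma$ and a time scale $h$ with

$$0<h\le\sigma^{1-1/m+\delta}. \tag{8}$$

Implied constants do not depend on $\sigma$, $h$ or $t$.

### A. Optimization: DRR

Call $\theta$ a *$\sigma$-divisor* for a set $S$ of flows if every $d_i$ with $i\in S$ lies within $\sigma$ of a multiple of $\theta$.

**Lemma 5.** *For all small $\sigma$, every $h$ satisfying (8), and every set $S$ of at most $m$ flows, there is a $\sigma$-divisor for $S$ in $[h/2,h]$.*

*Proof.* See Appendix D. ∎

An *allocation* is a union of time intervals. We describe it by $Z(t)$, its total length in $[0,t]$. An allocation is *regular for $S$ with share $v$* if it has $O(1)$ endpoints in every interval of length $h$, and

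$$Z(t)=vt+O(h),\qquad Z(t+d_i)-Z(t)=vd_i+O(\sigma)\quad\text{for } i\in S.$$

A schedule is *regular* if each $X_i$ is regular for $\{i\}$ with share $w_i$.

**Lemma 6.** *Suppose that for every $\delta>0$, all small $\sigma$ and all $h$ satisfying (8), a class contains a regular schedule. Then the class has exponent at most $1-1/m$.*

*Proof.* Take $h=\min\{\sigma^{1-1/m+\delta},\,\sigma/\rho\}$, omitting the second entry if $\rho=0$. Since $0\le r_i/w_i\le1$ and $r_ih\le\sigma$, there are constants $C,C'$ with

$$\begin{aligned}
X_i(t+d_i+s)-X_i(t)&\ge b_i-C\sigma+(w_is-Ch)^+\\
&\ge b_i-C\sigma+\frac{r_i}{w_i}(w_is-Ch)\\
&\ge b_i+r_is-C'\sigma .
\end{aligned}$$

Choose $\sigma=\epsilon\min_ib_i/(2C')$. Multiplying by $c=1+\epsilon$ gives (1). Finally, $N=O(1/h)=O(\rho/\epsilon+\epsilon^{-(1-1/m)-\delta})$. ∎

**Lemma 7.** *Let $G$ be a nonempty set of at most $m$ flows, and let $Z$ be regular for $G$ with share $v=w(G)$. Then $Z$ can be divided into allocations $X_i$, $i\in G$, where $X_i$ is regular for $\{i\}$ with share $w_i$.*

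*Proof.* Take a $\sigma$-divisor $\theta\in[h/2,h]$ for $G$. Let $F_i(u)$ be the time that flow $i$ receives in $[0,u]$ from a round robin with period $\theta$ and shares $w_i/v$. Then $F_i(u)=w_iu/v+Y_i(u)$, where $Y_i$ is $\theta$-periodic, 1-Lipschitz and bounded by $\theta$.

Run this round robin on the clock $Z(t)/v$, so that

$$X_i(t)=vF_i\big(Z(t)/v\big)=\frac{w_i}{v}Z(t)+vY_i\big(Z(t)/v\big).$$

This gives $X_i(t)=w_it+O(h)$. When $t$ increases by $d_i$, the clock advances by $d_i+O(\sigma)$, which is within $O(\sigma)$ of a multiple of $\theta$. The last term therefore changes by $O(\sigma)$, and $X_i$ increases by $w_id_i+O(\sigma)$. In time $h$, the clock crosses $O(1)$ slot boundaries. ∎

**Theorem 4.** *For a typical instance, both DRR and the class of round-based schedules have exponent $1-1/n$.*

*Proof.* Apply Lemma 7 to all flows, with $m=n$ and $Z(t)=t$. The result is DRR with quanta $q_i=cw_i\theta$. Lemma 6 gives the upper bound, and Theorem 1 gives the lower bound. ∎

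### B. Optimization: Schedules Without a Common Round

A *gate system* consists of:

- a partition of the flows into nonempty groups $G_0,G_1,\dots,G_P$, with $P\ge1$;
- independent bits $\omega_1,\dots,\omega_M$, with $\Pr(\omega_a=1)=p_a\in(0,1)$;
- pairwise disjoint events $C_1,\dots,C_P$, called *gates*, where $C_g$ prescribes the values of the bits in a nonempty set $B_g$ and $\Pr(C_g)>w(G_g)$.

The *audience* of bit $a$ is the union of $G_0$ and all groups $G_g$ with $a\in B_g$. The *width* of the system is the size of the largest audience. Algorithm 1 turns each bit into a square wave tuned to the deadlines of its audience.

**Algorithm 1: Gated schedule**

**Input:** a gate system of width at most $m$, parameters $\sigma,h$ satisfying (8), and a large constant $K\ge2$.

1. For each bit $a$, choose a $\sigma$-divisor $\theta_a\in[hK^{-a}/2,\,hK^{-a}]$ for its audience. Let $\omega_a(t)$ be 1 during the first fraction $p_a$ of each period $\theta_a$, and 0 otherwise.
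2. Declare gate $g$ open whenever $(\omega_1(t),\dots,\omega_M(t))\in C_g$.
3. For each $g\ge1$, choose a $\sigma$-divisor $\tau_g\in[h/2,h]$ for $G_0\cup G_g$. In each frame $[j\tau_g,(j+1)\tau_g)$, give $G_g$ the first $w(G_g)\tau_g$ units of time during which its gate is open.
4. Give all remaining time to $G_0$.
5. Divide the time of each group among its flows by Lemma 7.

**Lemma 8.** *If a typical instance has a gate system of width at most $m$, then the class of all schedules has exponent at most $1-1/m$.*

*Proof.* The divisors exist by Lemma 5, since each $G_0\cup G_g$ lies in an audience. At most one gate is open at any time, so the allocations of Step 3 are disjoint. By Lemma 6, it suffices to show that the output is regular.

Fix $g\ge1$ and put $v=w(G_g)$. The indicator that gate $g$ is open is $\chi=\prod_{a\in B_g}f_a$, where $f_a(t)$ is $\omega_a(t)$ or $1-\omega_a(t)$.

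*Every frame has enough open time.* Let $I$ be a frame. In $\int_I\chi$, replace the factors by their means one at a time, in decreasing order of $a$. A factor with index $a'$ has at most $4K^{a'}+2$ jumps in $I$. So when $f_a$ is replaced, the product of the other factors is constant on each of at most $7MK^{a-1}$ subintervals. On each subinterval, the replacement changes the integral by at most $\theta_a\le hK^{-a}$. Therefore

$$\Big|\int_I\chi-\Pr(C_g)\,\tau_g\Big|\le\frac{7M^2h}{K}\le\frac{14M^2}{K}\,\tau_g .$$

Fix $K$ so that $14M^2/K<\Pr(C_g)-w(G_g)$ for all $g\ge1$. Then Step 3 can be carried out, and $K$ does not depend on $\sigma$ or $h$.

*The allocation $Z_g$ of group $G_g$ is regular for $G_0\cup G_g$.* If $t^-$ is the start of the frame containing $t$, then

$$Z_g(t)=v\,t^-+\min\Big\{v\tau_g,\ \int_{t^-}^{t}\chi\Big\}. \tag{9}$$

Thus $Z_g(t)=vt+O(h)$, and each frame contains $O(1)$ endpoints.

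Let $i\in G_0\cup G_g$, and let $d'$ be a multiple of $\tau_g$ within $\sigma$ of $d_i$. For each $a\in B_g$, flow $i$ is in the audience of bit $a$. Hence $d'$ is within $2\sigma$ of a multiple of $\theta_a$, and $f_a(\cdot+d')$ differs from $f_a$ for at most $4\sigma$ units of time per period. A frame meets $O(1)$ periods, so

$$\int_I|\chi(u+d')-\chi(u)|\,du=O(\sigma).$$

Since $(t+d')^-=t^-+d'$, formula (9) gives $Z_g(t+d')-Z_g(t)=vd'+O(\sigma)$. As $Z_g$ is 1-Lipschitz, the same holds with $d_i$ in place of $d'$.

*The remaining time is regular.* Every $Z_g$ is regular for $G_0$. Hence $Z_0(t)=t-\sum_{g\ge1}Z_g(t)$ is regular for $G_0$ with share $w(G_0)$. Every group has at most $m$ flows, so Lemma 7 applies in Step 5. ∎

It remains to find gate systems of width less than $n$.

**Lemma 9.** *Every typical instance with $n\ge4$ has a gate system of width $\lceil3n/4\rceil$.*

*Proof.* Divide the $3\lfloor n/4\rfloor$ lightest flows into groups $G_1,G_2,G_3$ of equal size, and let $G_0$ contain the rest. The loads are distinct by (T1), so the first three groups have total load below $3/4$. Choose $v_j>w(G_j)$ with $v_1+v_2+v_3=3/4$.

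With indices taken modulo 3, use three bits and the gates

$$C_j=\{\omega_j=1,\ \omega_{j+1}=0\}.$$

The gates $C_j$ and $C_{j+1}$ disagree on $\omega_{j+1}$, so the gates are pairwise disjoint. Each bit is absent from one gate. The width is therefore $n-\lfloor n/4\rfloor=\lceil3n/4\rceil$.

We now choose the biases. The inequality of arithmetic and geometric means gives $4v_1v_2v_3\le1/16$. Hence there are $y,z>0$ with $y+z=1/4$ and $yz=v_1v_2v_3$. Set

$$p_j=\frac{v_j+y}{1-v_{j+1}},\qquad\text{so that}\qquad 1-p_j=\frac{v_{j+2}+z}{1-v_{j+1}} .$$

Both expressions are positive, so $p_j\in(0,1)$. Moreover,

$$(v_j+y)(v_j+z)=v_j\big(v_j+\tfrac14+v_{j+1}v_{j+2}\big)=v_j(1-v_{j+1})(1-v_{j+2}).$$

It follows that $\Pr(C_j)=p_j(1-p_{j+1})=v_j>w(G_j)$. ∎

**Theorem 5.** *In the fluid model of Section II, for every typical instance, the class of all schedules has exponent*

1. *$1/2$ if $n=2$, and $2/3$ if $n=3$ or $n=4$;*
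2. *at least $2/3$ and at most $1-1/\lceil3n/4\rceil$ if $n\ge5$;*
3. *exactly $2/3$ if $n\ge5$ and all flows but one have load below $2^{-(n-2)}$.*

*In particular, DRR, flat or hierarchical, has the optimal exponent if and only if $n\le3$.*

*Proof.* Theorems 2 and 3 give the lower bounds. The upper bounds in parts 1 and 2 follow from Theorem 4 when $n\le3$, and from Lemmas 8 and 9 when $n\ge4$.

For part 3, let $G_0$ consist of the exceptional flow, and let every other flow form its own group. For each pair of these other flows, a fair bit declares one of the two the winner. The gate of a flow is the event that it wins all its $n-2$ comparisons. These gates are pairwise disjoint and have probability $2^{-(n-2)}$. Every audience has three flows, so Lemma 8 applies with $m=3$.

The last statement follows from Theorem 4, because $\lceil3n/4\rceil<n$ for $n\ge4$. ∎

For example, with four typical sporadic flows, the best DRR configuration switches $\epsilon^{-1/12+o(1)}$ times as often as the best schedule. The convex program switches $\epsilon^{-1/3+o(1)}$ times as often.

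## VI. Conclusion

For fluid flows with typical bursts and deadlines, the switching cost near the capacity threshold has two parts. Sustained rates cost $\Theta(\rho/\epsilon)$, and no service order avoids this. Bursts cost a power of $1/\epsilon$ that depends on the order. Round-based service has exponent $1-1/n$, which is optimal for two or three flows and for no larger number. The optimal exponent is $2/3$ for four flows, and for any larger number when all flows but one are sufficiently light.

We have not determined the optimal exponent for $n\ge5$ with general loads, and we do not know whether it ever exceeds $2/3$. The results are asymptotic, and the constants in Algorithm 1 are large. Whether gated schedules help at moderate spare capacity, or with packets of fixed size, is also open.

## Appendix

### A. Proof of Lemma 2

For fixed $d$, condition (T1) fails only when $b$ lies in a countable union of hyperplanes.

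For (T2) we use the standard Borel–Cantelli argument [12]. For an integer $\ell\ge1$, the set of $\alpha\in[0,1]^{k-1}$ with $\max_j\|\ell\alpha_j\|_{\mathbb Z}<\ell^{-(1+\eta)/(k-1)}$ has measure $O(\ell^{-1-\eta})$. These measures are summable. Hence for almost every $\alpha\in\mathbb R^{k-1}$ and every $\eta>0$, there is $\kappa'>0$ with

$$\max_j\|\ell\alpha_j\|_{\mathbb Z}\ge\kappa'\ell^{-(1+\eta)/(k-1)}\qquad\text{for all }\ell\ge1. \tag{10}$$

Fix $i\in S$ and put $\alpha_j=d_j/d_i$ for $j\in S\setminus\{i\}$. Then (10) holds for almost every $d$.

Given $\xi\ge\xi_0$, let $\ell$ be an integer nearest to $\xi d_i$. If $\ell=0$, then $\|\xi d_i\|_{\mathbb Z}\ge\xi_0d_i$, which suffices. Otherwise $1\le\ell\le2\xi d_i$, and

$$\|\ell\alpha_j\|_{\mathbb Z}\le\|\xi d_j\|_{\mathbb Z}+\alpha_j\|\xi d_i\|_{\mathbb Z}.$$

Together with (10), this gives (T2). ∎

### B. Proof of Lemma 4

Put $R=\epsilon^{-(1-1/k)+\delta/2}$. Then $N_0/R=\epsilon^{\delta/2}$ and $JR\epsilon=O(\epsilon^{\delta/2})$. Define

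$$W_i(t)=\int_t^{t+d_i}x_i,\qquad y_i(t)=R\int_t^{t+1/R}x_i .$$

**Step 1: Window service is almost constant.** By (1), $W_i\ge b_i/(1+\epsilon)$ on $[0,T-d_i]$. Since $T\ge1/\epsilon$, the negative part of $W_i-b_i$ has mean $O(\epsilon)$. The mean of $W_i-b_i$ is $d_i(X_i(T)/T-w_i)=O(\epsilon)$. Therefore

$$\|W_i-b_i\|_1=O(\epsilon). \tag{11}$$

**Step 2: Proof of (3).** The bound on the number of switches gives $\|x_i(\cdot+s)-x_i\|_1\le2N_0|s|$. Averaging over $s\in[0,1/R]$ gives

$$\|y_i-x_i\|_1\le N_0/R. \tag{12}$$

We also have $y_i(t+d_i)-y_i(t)=R\,(W_i(t+1/R)-W_i(t))$. By (11), this function has $L^1$ norm $O(R\epsilon)$. Telescoping, we obtain for all integers $a$ with $|a|\le J$

$$\|x_i(\cdot+ad_i)-x_i\|_1\le2N_0/R+O(JR\epsilon)=O(\epsilon^{\delta/2}).$$

Averaging over $a$ proves (3).

**Step 3: High and low frequencies are negligible.** Expand $x_i(t)=\sum_{\xi\in\mathbb Z/T}\hat x_i(\xi)e^{2\pi\mathrm i\xi t}$.

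For $|\xi|>R$ we have $|\hat y_i(\xi)|\le|\hat x_i(\xi)|/\pi$. Parseval's identity and (12) then give $\sum_{|\xi|>R}|\hat x_i(\xi)|^2\to0$.

For $0<|\xi|<\xi_0$ we have

$$|\hat W_i(\xi)|=\frac{|\sin\pi\xi d_i|}{\pi|\xi|}\,|\hat x_i(\xi)|\ge\frac{2d_i}{\pi}\,|\hat x_i(\xi)|.$$

Parseval's identity and (11) then give $\sum_{0<|\xi|<\xi_0}|\hat x_i(\xi)|^2\to0$.

**Step 4: Proof of (4).** The operator $E_j$ multiplies the coefficient at $\xi$ by the real, even function

$$\varphi_j(\xi)=\frac1{2J+1}\sum_{a=-J}^Je^{2\pi\mathrm i a\xi d_j},\qquad|\varphi_j(\xi)|\le\min\Big\{1,\frac1{J\|\xi d_j\|_{\mathbb Z}}\Big\}. \tag{13}$$

Since $R^{-1/(k-1)}=\epsilon^{1/k-\delta/(2k-2)}$, condition (T2) with sufficiently small $\eta$ gives

$$\min_{\xi_0\le|\xi|\le R}\ \max_{j\in S}\ J\|\xi d_j\|_{\mathbb Z}\ \ge\ \kappa JR^{-(1+\eta)/(k-1)}\ \longrightarrow\ \infty. \tag{14}$$

Hence $\prod_{j\in S}\varphi_j(\xi)\to0$ uniformly for $\xi_0\le|\xi|\le R$. Step 3 covers the other nonzero frequencies, and $\hat x_i(0)\to w_i$. This proves (4). ∎

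### C. Proof of Theorem 1

Assume that $H_n$ holds with round-based schedules, and take $T$ to be a multiple of the period $\theta$. Let $U$ be one class, and put $\psi=\sum_{i\in U}x_i$. This is the indicator of one interval per period. Its Fourier coefficients lie at the frequencies $a/\theta$, and $|\hat\psi(a/\theta)|\le1/(\pi|a|)$ for $a\ne0$.

Both this interval and its complement exclude some flow, so each is shorter than $\max_id_i$. Each period also contains a switch. Hence $\xi_0\le1/\theta\le N_0$.

Pass to a subsequence on which $U$ is fixed, and put $v=w(U)\in(0,1)$. By (3), for each flow $i$,

$$\langle x_i,E_i\psi-\hat\psi(0)\rangle=\langle x_i,\psi\rangle-vw_i+o(1).$$

The right side tends to $(1-v)w_i$ if $i\in U$, and to $-vw_i$ otherwise. By the Cauchy–Schwarz inequality and Parseval's identity, there is a constant $\beta>0$ such that, for all $i$ and all small $\epsilon$,

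$$\sum_{a\ne0}|\hat\psi(a/\theta)|^2\,\varphi_i(a/\theta)^2\ge\beta .$$

Fix an integer $A\ge1/\beta$. The terms with $|a|>A$ sum to at most $2/(\pi^2A)\le\beta/2$. Since $\sum_a|\hat\psi(a/\theta)|^2\le1$, some $a_i\in\{1,\dots,A\}$ satisfies $\varphi_i(a_i/\theta)^2\ge\beta/2$. By (13), $J\|a_id_i/\theta\|_{\mathbb Z}=O(1)$.

Put $\xi=A!/\theta$. Every $a_i$ divides $A!$, so $J\|\xi d_i\|_{\mathbb Z}=O(1)$ for all $n$ flows. For small $\epsilon$ we also have $\xi_0\le\xi\le A!\,N_0\le R$. This contradicts (14) with $k=n$. ∎

### D. Proof of Lemma 5

Enlarge $S$ to exactly $m$ flows, fix $i\in S$, and put $Q=\lfloor\sigma^{-(1+\delta)/m}\rfloor$. By Dirichlet's theorem on simultaneous approximation [12], there is an integer $\ell$ with $1\le\ell\le Q^{m-1}$ and $\|\ell d_j/d_i\|_{\mathbb Z}\le1/Q$ for all $j\in S$.

Put $\xi=\ell/d_i\ge\xi_0$. Every $d_j$ with $j\in S$ is within $1/(\xi Q)$ of a multiple of $1/\xi$. Condition (T2) with $\eta=\delta/2$ gives $\xi\ge(\kappa Q)^{(m-1)/(1+\eta)}$. Hence

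$$\xi Q=\Omega\big(Q^{m/(1+\eta)}\big)=\Omega\big(\sigma^{-(1+\delta)/(1+\delta/2)}\big),$$

which exceeds $1/\sigma$ for small $\sigma$. So $1/\xi$ is a $\sigma$-divisor for $S$.

By (8), $\xi h\le Q^{m-1}h/d_i\le\sigma^{\delta/m}/d_i\le1$ for small $\sigma$. Therefore

$$\theta=\frac{1}{\xi\,\lceil1/(\xi h)\rceil}\in[h/2,h].$$

Every multiple of $1/\xi$ is a multiple of $\theta$, so $\theta$ is also a $\sigma$-divisor for $S$. ∎
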